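# The Detection Boundary for Nonstationarity under Bounds on Past–Future Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test $d\ge 1/2$ against $d<1/2$ for a fractionally integrated process whose short-run component is a linear filter of a white noise with summable fourth cumulants. In place of a semi-parametric condition on the spectral density, we assume that the canonical correlations between the past and the future of this component are bounded by a given nonincreasing sequence $(\bar\rho_j)$. This leaves the time scale of the short-run dynamics free. A consistent test with uniformly controlled size exists if and only if $\bar\rho_1<1$ and $\bar\rho_j\to0$. If moreover $\log\bar\rho_j=o(\sqrt j)$, the smallest detectable distance from $d=1/2$ is, within absolute constant factors,
$$\inf_{j\ge0}\ \bar\rho_{j+1}\exp\{(2\pi^2+o(1))\,j/\log n\}.$$
For polynomially decaying bounds, a median of ratios between epochs of different lengths attains this rate. Under a bound $I$ on the Gaussian past–future information, the boundary is asymptotically $\sqrt{8I/\log n}$. Finally, for Gaussian components with first canonical correlation below one, absolute regularity suffices for a pointwise consistent test, whereas strong mixing does not.

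## 1 Introduction

A stationary series with long memory and an integrated series can look alike over any finite record. Every test that separates them therefore rests on an assumption about the short-run dynamics. This paper asks how little can be assumed, and at what cost in power. Writing $X=\nabla^{-d}u$, where $\nabla$ is the difference operator and $u$ is stationary with spectral density $g$, we consider
$$H_0:\ \tfrac12\le d<\tfrac32,\qquad H_1:\ -\tfrac12<d<\tfrac12 .$$

The $V/S$ test of Giraitis et al. (2006) allows long memory under a stationary null. Ould Haye and Philippe (2025, 2026) test $H_0$ itself, in the first paper by comparing the periodogram of the sample with those of shorter epochs. They avoid semi-parametric conditions on $g$ by prescribing the asymptotic form of the moving average coefficients. Their limit theorems concern one process at a time.

Semi-parametric procedures, such as those of Abadir et al. (2007) and Bardet and Dola (2012), use a condition like $|g(\lambda)/g(0)-1|\le C|\lambda|^\beta$. The minimax rates of Giraitis et al. (1997) and Soulier (2009) also require a prescribed behaviour at the origin. Such a condition specifies a time scale beyond which the short-run dynamics have died out. With no restriction at all, uniform inference is impossible (Faust, 1996; Pötscher, 2002).

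We restrict the amount of short-run dependence and leave its duration free. The amount is measured by the canonical correlations $\rho_1\ge\rho_2\ge\cdots$ between the past and the future of $u$, which are defined for every stationary process with finite variance. For example, the ARMA(1,1) process with autoregressive coefficient $\frac{T-1}{T+1}$ and moving average coefficient $-\frac{2T-1}{2T+1}$ has $\rho_1=1/3$ and $\rho_2=0$ for every $T$. Its spectral density changes by a factor of four around frequency $1/T$, so no fixed semi-parametric class contains this family.

The main result, Theorem 1, says exactly when a bound $\rho_j\le\bar\rho_j$ makes $H_0$ testable. It also gives the detection boundary for every such bound that decays more slowly than root-exponentially. For polynomial decay, the boundary has the order of $\bar\rho_{\lceil\log n\rceil}$. The reason is that a sample contains about $\log n$ octaves of frequencies. Fractional integration acts on all of them, while each canonical correlation can disturb only a few.

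Our statistics follow the idea of comparing epochs of different lengths. Given $X_0,\dots,X_n$, put $Z=\nabla^2X$ and $N=\lfloor n/3\rfloor$. For a complex polynomial $w(\zeta)=\sum w_k\zeta^k$ of degree at most $n/2$, let
$$W(w)=\frac1N\sum_{t=n-N+1}^n\Big|\sum_kw_kZ_{t-k}\Big|^2,\qquad V_\ell=W\big(\ell^{-2}(1+\zeta+\dots+\zeta^{\ell-1})^4\big).$$
Thus $V_\ell$ averages a squared contrast over epochs of length about $4\ell$. With $K=\lfloor\frac13\log_2n\rfloor$ and $\ell_n=\lfloor n/\log n\rfloor$, define
$$\hat d=\frac12+\frac12\operatorname*{median}_{K\le k<2K}\ \log_2\frac{V_{2^{k+1}}}{V_{2^k}},\qquad \tilde d=\frac12+\frac{\log (V_{\ell_n}/V_1)}{2\log\ell_n}. \tag{1}$$
An estimator is set to zero if one of the $V_\ell$ in it vanishes.

The analytic tools are classical. The link between canonical correlations and Hankel operators goes back to Helson and Szegő (1960) and Helson and Sarason (1967); see Jewell and Bloomfield (1983). Lemma 2 is in the spirit of the Peller–Semmes description of Hankel operators in Schatten classes (Peller, 2003, Chapter 6). The averaging argument in Lemma 4 adapts the lower bounds for rational approximation of Newman (1964) and Gonchar (1967). Song (2026) uses Hankel singular values for a different question, the state dimension needed to forecast long memory.

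Section 2 states the theorems and the lemmas on which they rest. Section 3 defines the tests and deduces the theorems. Section 4 proves the lemmas.

## 2 Main Results

Let $(\epsilon_t)$ be a fourth-order stationary sequence of uncorrelated variables with zero mean and unit variance, such that
$$\sum_{a,b,c}|\operatorname{cum}(\epsilon_0,\epsilon_a,\epsilon_b,\epsilon_c)|\le\eta$$
for a fixed $\eta$. This covers i.i.d. variables with bounded fourth moment. For real $a_j$ with $0<\sum a_j^2<\infty$, let
$$u_t=\sum_{j\in\mathbb Z}a_j\epsilon_{t-j},\qquad g(\lambda)=\Big|\sum_ja_je^{ij\lambda}\Big|^2 .$$
Spectral densities are taken with respect to $dm=d\lambda/2\pi$. We write $x(\lambda)=|1-e^{i\lambda}|^2$ and $L=\log n$.

We say that $X$ has parameters $(d,g)$, with $-1/2<d<3/2$, if its increments are $Y=\nabla X=\nabla^{1-d}u$. Their spectral density $x^{1-d}g$ is assumed integrable. Up to its initial value, $X$ is stationary if $x^{-d}g$ is integrable, and we call it nonstationary otherwise. The level of $X$ is unknown, so a test is a measurable function $\varphi_n(Y_1,\dots,Y_n)\in[0,1]$.

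The canonical correlations $\rho_j=\rho_j(g)$ are the singular values (approximation numbers) of the orthogonal projection from the closed span of $\{u_t:t\ge1\}$ to that of $\{u_t:t\le0\}$. When $\rho_1<1$, the following facts hold; see Peller (2003, Chapters 4 and 8) and Ibragimov and Rozanov (1978, Chapters IV and V).

**(F1)** We have $g=|A|^2$ with $A$ outer in the Hardy space $H^2$. The $\rho_j$ are the singular values of the Hankel operator $Hh=\Pi_-(\phi h)$, $h\in H^2$, where $\phi=\bar A/A$ and $\Pi_-$ projects onto $L^2\ominus H^2$. If $\phi$ is continuous, then $\rho_j\to0$.

**(F2)** (Adamjan, Arov and Krein, 1971.) For each $j\ge0$ there are $h\in H^\infty$ and a Blaschke product $B$ of degree at most $j$ with $\|\phi-h/B\|_\infty=\rho_{j+1}$.

**(F3)** If $\rho_j\to0$, then $g$ and $1/g$ belong to every $L^p$, $p<\infty$. A Gaussian $u$ is strongly mixing if and only if $\rho_j\to0$, and absolutely regular if and only if $\sum\rho_j^2<\infty$.

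**(F4)** (See also Li, 2006.) With $c_k$ the Fourier coefficients of $\log g$, the mutual information between past and future of the Gaussian process with density $g$ is
$$\mathcal I(g)=-\frac12\sum_j\log(1-\rho_j^2)=\frac12\sum_{k\ge1}kc_k^2 .$$

We put $\mathcal I(g)=\infty$ if $\rho_1=1$. When $\rho_1<1$ and $\rho_j\to0$, (F3) and Hölder's inequality show that $X$ is stationary for $d<1/2$ and nonstationary for $d>1/2$. At $d=1/2$ it can be either. All null processes in our lower bounds are nonstationary.

For a class $\mathcal G$ of spectral densities, define the minimax risk
$$R_n(\delta,\mathcal G)=\inf_{\varphi_n}\Big\{\sup_{d\ge1/2}\mathbb E\varphi_n+\sup_{d\le1/2-\delta}\mathbb E(1-\varphi_n)\Big\},$$
where the suprema run over all the above processes with $g\in\mathcal G$. For a nonincreasing sequence $\bar\rho$ in $[0,1]$, let
$$\mathcal G(\bar\rho)=\{g:\rho_j(g)\le\bar\rho_j\text{ for all }j\},\qquad \Psi(s)=\inf_{j\ge0}\bar\rho_{j+1}e^{sj}.$$

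**Theorem 1.** *Consider the processes with $g\in\mathcal G(\bar\rho)$.*

*(1) Tests with $\limsup_n\sup_{H_0}\mathbb E\varphi_n<1$ and with power tending to one under each process of $H_1$ exist if and only if $\bar\rho_1<1$ and $\bar\rho_j\to0$. The size can then be made to tend to zero.*

*(2) Suppose that $\bar\rho_1<1$, $\bar\rho_j\to0$ and $\log\bar\rho_j=o(\sqrt j)$. Then, for every $\theta>2\pi^2$,*
$$R_n\Big(\frac1{4\pi}\Psi\Big(\frac{2\pi^2}{\log n}\Big),\mathcal G(\bar\rho)\Big)\to1,\qquad R_n\Big(3\,\Psi\Big(\frac{\theta}{\log n}\Big),\mathcal G(\bar\rho)\Big)\to0 .$$

For $\bar\rho_j=\bar\rho_1j^{-a}$ with $a>0$, the boundary is of order $(\log n)^{-a}$. For $\bar\rho_j=e^{-j^a}$ with $0<a<1/2$, it equals
$$\exp\Big\{-(1-a+o(1))\Big(\frac{a\log n}{2\pi^2}\Big)^{a/(1-a)}\Big\}.$$

The next theorem shows that $\hat d$ attains the rate $(\log n)^{-a}$ without knowing $a$: take $p<1/a$.

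**Theorem 2.** *Let $\rho^*<1$ and $0<p\le1$. There are $C,c>0$, depending only on $\rho^*,p,\eta$, such that for large $n$ every process with $\rho_1(g)\le\rho^*$ satisfies*
$$\mathbb P\Big(|\hat d-d|>C\Big(\frac1K\sum_{j\le K}\rho_j(g)^p\Big)^{1/p}+Cn^{-c}\Big)\le Cn^{-c}.$$

Under a bound on the information, the constant can be identified.

**Theorem 3.** *Let $0<I<\infty$ and $\mathcal G_I=\{g:\mathcal I(g)\le I\}$. For every $\theta>1$,*
$$R_n\big(\sqrt{8I/\log n},\ \mathcal G_I\big)\to1,\qquad R_n\big(\theta\sqrt{8I/\log n},\ \mathcal G_I\big)\to0 .$$

The last theorem concerns each process separately, when no bound is known.

**Theorem 4.** *(1) Suppose that $\mathcal I(g)<\infty$, as is the case for an absolutely regular Gaussian $u$ with $\rho_1<1$. Then the probability of $\{\tilde d<1/2-(\log n)^{-1/2}\}$ tends to $0$ if $d\ge1/2$ and to $1$ if $d<1/2$.*

*(2) Let $(\varphi_n)$ have power tending to one against each Gaussian process with $d<1/2$ and $g$ positive and $C^\infty$. Then $\limsup_n\mathbb E\varphi_n=1$ for some nonstationary Gaussian process with $d=1/2$, $\rho_1<1/2$ and $u$ strongly mixing.*

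Müller (2008) proves a related impossibility result for $I(0)$ and $I(1)$ classes defined by functional central limit theorems.

The theorems follow from five lemmas. In Lemmas 1–4 we assume $\rho_1(g)\le\rho^*<1$. Fix $q\in(1,2]$ with $q\arcsin\rho^*<\pi/2$, and put $\kappa=1-1/q$. Constants, $o(1)$ terms and the meaning of "large $n$" depend only on $\rho^*$, $\eta$ and the parameters $p,\gamma$ where these occur. For $|z|<1$ let
$$P_z(\lambda)=\frac{1-|z|^2}{|e^{i\lambda}-z|^2},\qquad P_z[v]=\int P_zv\,dm,\qquad \omega(z)=\Big(1-\frac{|A(z)|^2}{P_z[g]}\Big)^{1/2}.$$

**Lemma 1.** *(1) For each $j\ge0$ there are Blaschke products $B,J$ of degree at most $j$ and an outer function $U\in H^1$ such that*
$$|UJ/B-g|\le\rho_{j+1}\,g\quad\text{a.e. on the circle}. \tag{2}$$
*Moreover $\|Hv\|\le\rho_{j+1}\|v\|$ for $v\in BH^2$.*

*(2) For $|z|<1$ we have $P_z[g^{\pm q}]\le C|A(z)|^{\pm2q}$ and $|U(z)|\asymp|A(z)|^2\asymp P_z[g]$. For bounded $v$,*
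$$P_z[|v|g]\le C\|v\|_\infty^{1-\kappa}P_z[|v|]^\kappa\,P_z[g]. \tag{3}$$

**Lemma 2.** *For $0<p\le1$ and $K\ge1$,*
$$\sum_{k=K}^{2K-1}\omega(1-2^{-k})^p\le C\sum_{j\le K}\rho_j^p .$$

Theorem 1(2) requires a finer spectral estimate. Fix $0<\gamma<1/6$ and put
$$r=1-n^{-1+\gamma},\quad \ell_0=\lceil n^{1-2\gamma}\rceil,\quad \nu=n^{-\gamma\kappa/4},\quad \Lambda=\{\lambda:\ n^{-1+2\gamma}\le|\tan(\lambda/2)|\le n^{-\gamma}\}.$$
For $\lambda\in\Lambda$ let $\hat f(\lambda)=W(w_\lambda)$, where
$$w_\lambda(\zeta)=\sqrt{1-r^2}\sum_{0\le t<n/4}(re^{-i\lambda}\zeta)^t\ \Big(\frac1{\ell_0}\sum_{0\le t<\ell_0}(e^{-i\lambda}\zeta)^t\Big)^3,$$
and let $f_{d,g}(\lambda)=x(\lambda)^{2-d}P_{re^{i\lambda}}[g]$. The logarithmic measure of a set $S$ is $\int_Sd\lambda/|\lambda|$. We say that $(d,g)$ *fits* if the set $\{\lambda\in\Lambda:|\hat f/f_{d,g}-1|>\nu\}$ has logarithmic measure at most $\nu$.

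**Lemma 3.** *Let $X$ have parameters $(d,g)$ and let $n$ be large.*

*(1) If $\ell\le n/8$, $0\le z<1$ and $1\le\ell(1-z)\le2$, then*
$$\log\mathbb EV_\ell=\log c(d)+(2d-1)\log\ell+\log|A(z)|^2+O(\omega(z)+1/\ell),\qquad \frac{\operatorname{Var}V_\ell}{(\mathbb EV_\ell)^2}\le C\Big(\frac\ell n\Big)^{2\kappa},$$
*where $c(d)>0$ depends only on $d$.*

*(2) The pair $(d,g)$ fits with probability at least $1-CL^2\nu^2$.*

**Lemma 4.** *Let $g_0,g_1\in\mathcal G(\bar\rho)$ with $\bar\rho_1\le\rho^*$, and let $|d_0-d_1|\le1/2$. If $(d_0,g_0)$ and $(d_1,g_1)$ both fit and $n$ is large, then for all $0\le j\le L^2$,*
$$|\sin\pi(d_0-d_1)|\le\Big(\frac{8\bar\rho_{j+1}}{1-\bar\rho_{j+1}}+C\nu\Big)\exp\Big(\frac{2\pi^2j}{(1-6\gamma)L}\Big).$$

The lower bounds use the functions
$$p_T(\lambda)=\sin^2(\lambda/2)+T^{-2}\cos^2(\lambda/2),\qquad 1\le T\le\infty .$$
Here $p_1=1$ and $p_\infty=x/4$. For finite $T$, $p_T$ is proportional to $|1-r_Te^{i\lambda}|^2$ with $r_T=\frac{T-1}{T+1}$.

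**Lemma 5.** *(1) For $1\le T<T'<\infty$, $|\delta|\le1/2$ and $j\ge0$,*
$$\rho_{j+1}\big((p_{T'}/p_T)^\delta\big)\le4\pi|\delta|\exp\Big(-\frac{\pi^2j}{\log(4T'/T)}\Big).$$

*(2) Let $f_0$ be a spectral density that is nondecreasing in $|\lambda|$, and let $f_1=f_0\,(p_\infty/p_S)^\delta$ with $\delta>0$ and $S\ge1$. The laws of $n$ consecutive values of the two centred Gaussian sequences are within $C\delta\sqrt{n/S}$ in total variation, with $C$ absolute.*

## 3 Testing Procedure and Optimality

### 3.1 The median test

**Proof of Theorem 2.** The lengths used in $\hat d$ lie between $2^K$ and $n^{2/3}$. By Lemma 3(1) and Chebyshev's inequality, all the ratios $V_\ell/\mathbb EV_\ell$ are within $n^{-\kappa/6}$ of one, with probability at least $1-CKn^{-\kappa/3}$.

On this event, apply Lemma 3(1) to $\ell=2^k$ and $\ell=2^{k+1}$ with the same point $z=1-2^{-k}$. This gives
$$\frac12+\frac12\log_2\frac{V_{2^{k+1}}}{V_{2^k}}=d+O\big(\omega(1-2^{-k})+n^{-c}\big).$$
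By Lemma 2 and Markov's inequality, at least two thirds of the indices $k$ satisfy $\omega(1-2^{-k})^p\le3CK^{-1}\sum_{j\le K}\rho_j^p$. The bound on the median follows. ∎

Suppose that $\bar\rho_1<1$ and $\bar\rho_j\to0$. With the constants of Theorem 2 for $p=1$, we reject $H_0$ when
$$\hat d<\frac12-\frac CK\sum_{j\le K}\bar\rho_j-Cn^{-c}. \tag{4}$$
The size over $\mathcal G(\bar\rho)$ tends to zero. The threshold tends to $1/2$, so the power tends to one for each $d<1/2$. This proves sufficiency in Theorem 1(1).

### 3.2 A test attaining the boundary

We prove the second limit in Theorem 1(2). Choose $\gamma$ so that $2\pi^2/(1-6\gamma)=\theta$. Call $(d,g)$ *retained* if $g\in\mathcal G(\bar\rho)$, $|d-\hat d|\le1/4$ and $(d,g)$ fits. We reject $H_0$ when no pair with $d\ge1/2$ is retained. The acceptance region is the projection of a Borel set, so it is universally measurable.

By Theorem 2 and Lemma 3(2), the true pair is retained with probability tending to one, uniformly. Hence the size tends to zero.

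Let $j_n$ attain the infimum in $\Psi_n:=\Psi(\theta/L)$. Since $\Psi_n<1$, we have $\theta j_n/L\le\log(1/\bar\rho_{j_n+1})$. The assumption $\log\bar\rho_j=o(\sqrt j)$ then gives $j_n=o(L^2)$ and $\bar\rho_{j_n+1}=n^{-o(1)}$. Also $\bar\rho_{j_n+1}\le\Psi_n\to0$. By Lemma 4, any two retained pairs therefore satisfy
$$|\sin\pi(d_0-d_1)|\le(8+o(1))\Psi_n .$$
As $|d_0-d_1|\le1/2$ and $8/\pi<3$, this gives $|d_0-d_1|<3\Psi_n$ for large $n$. So the test rejects whenever the true pair is retained and has $d\le1/2-3\Psi_n$. ∎

### 3.3 The two-scale test

We prove the second limit in Theorem 3, and Theorem 4(1). If $\mathcal I(g)\le I$, then $\rho_1^2\le1-e^{-2I}$. Apply Lemma 3(1) with $(\ell,z)=(1,0)$ and $(\ell_n,z_n)$, where $z_n=1-1/\ell_n$. With probability tending to one, uniformly over $\mathcal G_I$,
$$(\tilde d-d)\log\ell_n=\log\frac{|A(z_n)|}{|A(0)|}+O(1)=\sum_{k\ge1}c_kz_n^k+O(1).$$
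By Cauchy–Schwarz and (F4),
$$\Big|\sum_{k\ge1}c_kz_n^k\Big|^2\le2I\log\frac1{1-z_n^2}\le2I\log\ell_n .$$
Thus $|\tilde d-d|\le(1+o(1))\sqrt{2I/L}$. Both errors of the critical region $\{\tilde d<1/2-\theta\sqrt{2I/L}\}$ tend to zero at separation $\theta\sqrt{8I/L}$.

For a fixed $g$ with $\mathcal I(g)<\infty$, apply Cauchy–Schwarz only to the terms with $k>k_0$, and let $k_0\to\infty$ after $n$. This gives $\sqrt L(\tilde d-d)\to0$ in probability, which proves Theorem 4(1). ∎

### 3.4 Limits on the power of any test

All processes in this subsection are Gaussian.

**First limit in Theorem 1(2).** Let $\delta=\Psi(2\pi^2/L)/4\pi$, $T=\sqrt n/4$ and $S=T^2$. Take
$$(d_0,g_0)=\big(\tfrac12,\ p_T^{\delta}\big),\qquad (d_1,g_1)=\big(\tfrac12-\delta,\ (4p_S/p_T)^{-\delta}\big).$$
Since $\log(4T)=L/2$, Lemma 5(1) gives $\rho_{j+1}(g_i)\le4\pi\delta e^{-2\pi^2j/L}\le\bar\rho_{j+1}$ for $i=0,1$. The increments have spectral densities $f_0=x^{1/2}p_T^\delta$ and $f_0\,(p_\infty/p_S)^\delta$. By Lemma 5(2), the risk is at least $1-C\delta$, which tends to one. ∎

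**First limit in Theorem 3.** Let $\delta=\sqrt{8I/L}$, and take the pairs $(\frac12,\,p_n^{\delta/2})$ and $(\frac12-\delta,\,4^{-\delta}p_n^{-\delta/2})$. By (F4), both have information
$$\frac{\delta^2}8\log\frac{(n+1)^2}{4n}\le I.$$
Lemma 5(2) with $S=n$ completes the proof. ∎

**Necessity in Theorem 1(1).** For fixed $n$, the law of $(Y_1,\dots,Y_n)$ is continuous in total variation as a function of its nonzero spectral density in $L^1$.

If $\bar\rho_1=1$, the class contains every $p_T$, because an MA(1) process has $\rho_2=0$. As $T\to\infty$, the null pairs $(1,p_T)$ converge to the white noise $(0,1/4)$.

If $\inf_j\bar\rho_j=4\pi\delta>0$, the class contains every $p_T^\delta$ by Lemma 5(1). The null pairs $(\frac12,p_T^\delta)$ converge to $(\frac12-\delta,4^{-\delta})$.

In both cases, the power against a fixed stationary process never exceeds the size. ∎

**Proof of Theorem 4(2).** Let $\delta_i=2^{-i}/8$ and $g^{(0)}=1$. We construct
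$$g^{(i)}=g^{(i-1)}(p_{T_i'}/p_{T_i})^{\delta_i},\qquad T_i<T_i'<\infty .$$
Once $T_i$ is chosen, the pair $\big(\frac12-\delta_i,\ g^{(i-1)}(4p_{T_i})^{-\delta_i}\big)$ is a smooth alternative. Choose $n_i>n_{i-1}$ at which its rejection probability exceeds $1-1/i$. By continuity, the same inequality holds for $(\frac12,g^{(i)})$ when $T_i'$ is large.

This inequality and the inequality $\int x^{-1/2}g\,dm>i$ both hold for all densities $g$ in some closed $L^1$ ball around $g^{(i)}$; for the second, use Fatou's lemma. Moreover,
$$\|g^{(k)}-g^{(k-1)}\|_1\le\|1-(p_\infty/p_{T_k})^{\delta_k}\|_1,$$
which tends to zero as $T_k\to\infty$. We can therefore choose the later $T_k$ so that the sequence stays in every such ball. For its decreasing limit $g\ge p_\infty^{1/8}$, the process $(\frac12,g)$ is nonstationary and $\mathbb E\varphi_{n_i}\to1$.

The series $\log g=\sum\delta_i\log(p_{T_i'}/p_{T_i})$ converges in $L^2$. The conjugate function of $\log(p_{T'}/p_T)$ is $2\arg\frac{1-r_{T'}e^{i\lambda}}{1-r_Te^{i\lambda}}$, which is continuous and bounded by $\pi$. Hence $\phi$ is continuous and $\rho_1\le\|\phi-1\|_\infty\le\pi/8$. By (F1) and (F3), $u$ is strongly mixing. ∎

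**Comparison with the epoch periodogram test.** Like the statistic of Ould Haye and Philippe (2025), $\tilde d$ compares two widely separated scales. Theorem 3 shows that such a comparison is asymptotically minimax under an information bound. A single ARMA(1,1) factor between the two scales multiplies their ratio by a constant, whereas the median discards the octaves affected. The two frameworks are not nested: theirs allows unit moving average roots away from frequency zero, which $\rho_1<1$ excludes.

**Scope.** The test of Section 3.2 establishes the boundary but is not a practical algorithm, and the constants in (4) have not been calibrated by simulation. If $\bar\rho_j\le e^{-c\sqrt j}$, Lemma 4 with $j$ a small multiple of $L^2$ gives a polynomial rate. We do not determine the best exponent in that case.

## 4 Proofs of Lemmas

We write $b_a(z)=(z-a)/(1-\bar az)$. A finite Blaschke product $B$ with zeros $a$ satisfies
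$$1-|B(z)|^2\le\sum_a\big(1-|b_a(z)|^2\big)=\sum_a\frac{(1-|a|^2)(1-|z|^2)}{|1-\bar az|^2}. \tag{5}$$

### Proof of Lemma 1

(1) Take $h,B$ from (F2), and factor $hA^2=UJ$ with $U$ outer and $J$ inner. Since $\phi A^2=g$, we obtain (2). For $v\in H^2$ we have $H(Bv)=\Pi_-((\phi B-h)v)$, which gives the bound on $BH^2$.

Suppose that $J$ is not a Blaschke product of degree at most $j$. Then $H^2\ominus JH^2$ has dimension greater than $j$. Its reproducing kernels are bounded and span a dense subspace, so it contains a bounded $k\ne0$ divisible by $B$. As $J\bar k\in zH^\infty$, the function
$$|k|^2\,UJ/B=(k/B)(J\bar k)\,U$$
belongs to $zH^1$ and has integral zero. By (2), its real part is at least $(1-\rho^*)g|k|^2$, a contradiction.

(2) By (2), $(1-\rho^*)g\le|U|\le2g$ on the circle. Since $U$ and $A$ are outer, $|U(z)|\asymp|A(z)|^2$.

Now take $j=0$ and absorb the constant $J/B$ into $U$. The boundary values of $U$ lie in the sector $|\arg|\le\alpha:=\arcsin\rho^*$. So do its interior values, which are Poisson integrals. Hence $\operatorname{Re}U^{\pm q}\ge\cos(q\alpha)|U|^{\pm q}>0$. A positive harmonic function dominates the Poisson integral of its boundary values, so
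$$P_z[|U|^{\pm q}]\le|U(z)|^{\pm q}/\cos(q\alpha).$$
This is the bound on $P_z[g^{\pm q}]$. With Jensen's inequality it gives $|A(z)|^2\le P_z[g]\le C|A(z)|^2$. Hölder's inequality with exponents $1/\kappa$ and $q$ gives (3). ∎

### Proof of Lemma 2

Let $k_z(\zeta)=\sqrt{1-|z|^2}/(1-\bar z\zeta)$, so that $|k_z|^2=P_z$. Then $e_z=Ak_z/\sqrt{P_z[g]}$ is a unit vector of $H^2$. Since $H(Ak_z)=\Pi_-(\bar Ak_z)=(\bar A-\overline{A(z)})k_z$, we have
$$\|He_z\|^2=\frac{P_z[|A-A(z)|^2]}{P_z[g]}=\omega(z)^2. \tag{6}$$

Choose $M$ with $2^M\le K<2^{M+1}$. For $0\le i\le M$, let $B_i$ be the product $B$ of Lemma 1 for $j=2^i-1$, and put $\beta_i=\overline{B_i(z)}B_i$. Then $\beta_0=1$ and
$$e_z=\beta_0\cdots\beta_M\,e_z+\sum_{i=1}^M\beta_0\cdots\beta_{i-1}(1-\beta_i)e_z .$$
The first term lies in $B_MH^2$, and the $i$th term of the sum lies in $B_{i-1}H^2$. Since $P_z[|1-\beta_i|^2]=1-|B_i(z)|^2$, Lemma 1 and (3) give
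$$\omega(z)\le\rho_{2^M}+C\sum_{i=1}^M\rho_{2^{i-1}}\big(1-|B_i(z)|^2\big)^{\kappa/2}. \tag{7}$$

At $z=1-2^{-k}$, each term of (5) is at most $4\min(y,1/y)$ with $y=2^k(1-|a|)$. Summing geometric series, we get
$$\sum_{k\ge0}\big(1-|B_i(1-2^{-k})|^2\big)^{p\kappa/2}\le C2^i .$$
Raise (7) to the power $p\le1$ and sum over $K\le k<2K$. The result is at most $K\rho_{2^M}^p+C\sum_{i=1}^M2^i\rho_{2^{i-1}}^p$. As $(\rho_j)$ is nonincreasing, this is at most $C\sum_{j\le K}\rho_j^p$. ∎

### Proof of Lemma 3

**A variance bound.** Put $F=|w|^2x^{2-d}g$, so that $\mathbb EW(w)=\int F\,dm$. The statistic $W(w)$ is a quadratic form in $(\epsilon_s)$ with matrix $Q=N^{-1}\sum_t\operatorname{Re}(v_tv_t^*)$, where $v_t$ is the coefficient vector of $\sum_kw_kZ_{t-k}$.

The cumulant expansion and Schur's test give $\operatorname{Var}W(w)\le(2+\eta)\|Q\|_{HS}^2$. The inner products $\langle v_t,v_{t'}\rangle$ are Fourier coefficients of $F$. By the Hölder and Hausdorff–Young inequalities,
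$$\|Q\|_{HS}^2\le\frac1N\sum_{|h|<N}|\hat F(h)|^2\le Cn^{-2\kappa}\|F\|_q^2 .$$
Since $P_z\le2/(1-|z|)$, Lemma 1(2) now yields the implication
$$|w|^2x^{2-d}\le\Gamma P_z\quad\Longrightarrow\quad\sqrt{\operatorname{Var}W(w)}\le C\,\Gamma\,P_z[g]\,\big(n(1-|z|)\big)^{-\kappa}. \tag{8}$$

**Part (1).** For $V_\ell$, the function $|w|^2x^{2-d}$ is
$$D_\ell(\lambda)=\ell^{-4}|2\sin(\ell\lambda/2)|^8x(\lambda)^{-2-d}\le C\ell^{2d}\min\big(1,(\ell\lambda)^{-2}\big)\le C\ell^{2d-1}P_z(\lambda).$$
Use $x^{-2-d}=|\lambda|^{-4-2d}(1+O(|\lambda|))$ and substitute $y=\ell\lambda$. Uniformly in $d$,
$$\int D_\ell\,dm=c(d)\,\ell^{2d-1}e^{O(1/\ell)},\qquad c(d)=\frac1{2\pi}\int_{\mathbb R}\frac{|2\sin(y/2)|^8}{|y|^{4+2d}}\,dy\asymp1 .$$
The probability density $D=D_\ell/\int D_\ell\,dm$ is thus at most $CP_z$. By Cauchy–Schwarz and (6),
$$\Big|\int Dg\,dm-|A(z)|^2\Big|\le CP_z\big[|A-A(z)|\,(|A|+|A(z)|)\big]\le C\omega(z)|A(z)|^2 .$$
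By Lemma 1(2), we also have $\int Dg\,dm\ge(\int Dg^{-1}dm)^{-1}\ge c|A(z)|^2$. These two bounds give the expansion of $\log\mathbb EV_\ell$. The variance bound follows from (8).

**Part (2).** Let $\lambda\in\Lambda$ and $z=re^{i\lambda}$. Then
$$|w_\lambda(e^{i\mu})|^2x(\mu)^{2-d}=x(\lambda)^{2-d}P_z(\mu)\,\vartheta(\mu),$$
where, with $y=\mu-\lambda$ reduced to $[-\pi,\pi]$,
$$\vartheta(\mu)=\big(1+O(r^{n/4})\big)\Big(\frac{\sin(\ell_0y/2)}{\ell_0\sin(y/2)}\Big)^6\Big(\frac{x(\mu)}{x(\lambda)}\Big)^{2-d}.$$
The function $\sqrt x$ is 1-Lipschitz, $\sqrt{x(\lambda)}\ge1/\ell_0$, and $1<2(2-d)<5$. Hence
$$|\vartheta-1|\le C\min(1,\ell_0|y|)+Cr^{n/4},\qquad P_z[|\vartheta-1|]\le CLn^{-\gamma}.$$
We bound the bias by (3) and the variance by (8), and obtain
$$\mathbb E|\hat f(\lambda)/f_{d,g}(\lambda)-1|\le CLn^{-\gamma\kappa}=CL\nu^4 .$$
The set where the relative error exceeds $\nu$ therefore has expected logarithmic measure at most $CL^2\nu^3$. Markov's inequality completes the proof. ∎

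### Proof of Lemma 4

Put $\delta=d_0-d_1$, $\sigma=|\sin\pi\delta|$ and $\rho=\bar\rho_{j+1}$. Apply Lemma 1 to $g_0$ and $g_1$, and define on the unit disc
$$G_i=\frac{U_iJ_i}{B_i},\qquad F(z)=(1-z)^{2\delta}\,\frac{G_1(z)}{G_0(z)},\qquad B=B_1J_0 .$$
The function $FB$ is analytic, and $B$ has degree at most $2j$. We show that on the circle $|z|=r$, $F$ is close to two different constants on the two sides of the point $r$. We then show that a function with only $2j$ poles can behave in this way only if the constants are close.

**Step 1: values on the circle $|z|=r$.** By (5),
$$\int\big(1-|B_i(re^{i\lambda})|^2\big)\,dm\le j(1-r^2).$$
The part of $\Lambda$ where $1-|B_i|^2>n^{-\gamma/2}$ thus has logarithmic measure at most $Cjn^{-\gamma/2}\le\nu$. Call $\lambda$ *good* if it belongs to $\Lambda$ and, for $i=0,1$,
$$1-|B_i(re^{i\lambda})|^2\le n^{-\gamma/2},\qquad|\hat f(\lambda)/f_{d_i,g_i}(\lambda)-1|\le\nu .$$
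Call all other $\lambda$ *bad*. The bad part of $\Lambda$ has logarithmic measure at most $4\nu$.

Let $\lambda$ be good and $z=re^{i\lambda}$. Since $U_iJ_i\in H^1$, (2) gives
$$|U_i(z)J_i(z)-P_z[B_ig_i]|\le\rho P_z[g_i].$$
Since $P_z[|B_i-B_i(z)|^2]=1-|B_i(z)|^2$, (3) gives
$$|P_z[B_ig_i]-B_i(z)P_z[g_i]|\le C\nu P_z[g_i].$$
Dividing by $B_i(z)$, we obtain $|G_i(z)/P_z[g_i]-1|\le\rho+C\nu$.

Because both pairs fit, $x(\lambda)^\delta P_z[g_1]/P_z[g_0]=1+O(\nu)$. Moreover, for $\pm\lambda>0$ in $\Lambda$,
$$1-z=\mp i\sqrt{x(\lambda)}\,\big(1+O(n^{-\gamma})\big).$$
It follows that, at good points with $\pm\lambda>0$,
$$|F(re^{i\lambda})-e^{\mp i\pi\delta}|\le\beta:=\frac{2\rho}{1-\rho}+C\nu, \tag{9}$$
where we take $C\ge1$. If $\sigma\le\beta$, the lemma holds. Assume from now on that $\sigma>\beta$.

Consider the analytic function
$$\Theta=(F-e^{i\pi\delta})(F-e^{-i\pi\delta})B^2 .$$
At good points, $|\Theta|\le\beta(\beta+2\sigma)\le3\beta\sigma$. On the whole disc $|z|\le r$, Lemma 1(2) gives
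$$|FB|\le C|1-z|^{2\delta}P_z[g_1]/P_z[g_0].$$
The right side is bounded at a good point. By Harnack's inequality, it varies by a factor of at most $n^C$ over the disc. Hence $|\Theta|\le n^C$ for $|z|\le r$.

**Step 2: arcs from which the bad set is negligible.** Map $|z|<r$ onto the right half-plane by $s=(r-z)/(r+z)$. The point $re^{i\lambda}$ goes to $i\tau$ with $\tau=-\tan(\lambda/2)$. For $n^{-1+3\gamma}\le y\le n^{-2\gamma}$, let $\Gamma_y$ be the semicircle $\{|s|=y,\ \operatorname{Re}s\ge0\}$.

Fix an octave $y\in[y_0,2y_0]$. For $s\in\Gamma_y$ and $|\tau|\notin[y_0/2,4y_0]$, the Poisson kernel is at most $Cy/(y^2+\tau^2)\le C/|\tau|$. So the bad points of this kind, including all those outside $\Lambda$, have harmonic measure $O(\nu+n^{-\gamma})$.

The remaining bad points have Lebesgue measure $O(y_0\nu)$. Every $s\in\Gamma_y$ lies in one of the two cones $|\operatorname{Im}s\mp y|\le\operatorname{Re}s$. We apply the weak $(1,1)$ inequality for the nontangential maximal function. It shows that the harmonic measure of these points is at most $\sqrt\nu$ along $\Gamma_y$, except for a set of $y$ of measure $O(y_0\sqrt\nu)$.

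There are $O(L)$ octaves. Thus, for large $n$, there is a set $\mathcal Y$ of logarithmic measure at least $(1-6\gamma)L$ with the following property. For $y\in\mathcal Y$, both endpoints of $\Gamma_y$ are good, and the bad set has harmonic measure $O(\sqrt\nu)$ from every interior point of $\Gamma_y$.

The function $\log|\Theta|$ is subharmonic, and $|\log(3\beta\sigma)|\le CL$. By Step 1,
$$|\Theta|\le3\beta\sigma\,e^{O(L\sqrt\nu)}=(3+o(1))\,\beta\sigma\qquad\text{on }\Gamma_y,\quad y\in\mathcal Y. \tag{10}$$

**Step 3: an arc on which $B$ is not small.** Let $a$ be a zero of $B$ and put $t=(r-a)/(r+a)$. For $s\in\Gamma_y$, direct calculation gives
$$|b_a(z)|=\frac{2r|s-t|}{|(1+r^2)(s+\bar t)+(1-r^2)(1+s\bar t)|}\ge(1-Cn^{-2\gamma})\,\frac{\big|y-|t|\big|}{y+|t|}.$$
Here we used $1+y|t|\le(y+|t|)/y$; the case $t=\infty$ follows by continuity. Also,
$$\int_0^\infty\log\frac{y+|t|}{\big|y-|t|\big|}\,\frac{dy}y\le\frac{\pi^2}2 .$$
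Sum over the at most $2j\le2L^2$ zeros and average over $\mathcal Y$. We find $y\in\mathcal Y$ such that
$$|B|^{-2}\le(1+o(1))\exp\Big(\frac{2\pi^2j}{(1-6\gamma)L}\Big)\qquad\text{on }\Gamma_y. \tag{11}$$

**Step 4: conclusion.** By (11), $F$ has no pole on this arc. By (9) and $\beta<\sigma$, its imaginary part has opposite signs at the two endpoints. So $F$ is real at some point of the arc, and there $|\Theta|\ge\sigma^2|B|^2$. Combining this with (10) and (11), we get, for large $n$,
$$\sigma\le4\beta\exp\Big(\frac{2\pi^2j}{(1-6\gamma)L}\Big).\qquad∎$$

### Proof of Lemma 5

(1) Put $a=r_T$ and $a'=r_{T'}$. Up to a constant, $A(z)=\big(\frac{1-a'z}{1-az}\big)^\delta$. Hence $\phi$ extends analytically to the closed disc minus $[a,a']$, as
$$\phi(z)=\Big(\frac{z-a'}{z-a}\Big)^\delta\Big(\frac{1-az}{1-a'z}\Big)^\delta .$$
Shrinking the contour to the cut gives, for $k,l\ge0$,
$$\hat\phi(-k-l-1)=-\frac{\sin\pi\delta}\pi\int_a^{a'}t^{k+l}\,d\mu(t),\qquad d\mu=|b_{a'}(t)/b_a(t)|^\delta\,dt .$$
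So the Hankel matrix is, up to sign, the positive matrix of the form $h\mapsto\pi^{-1}|\sin\pi\delta|\int|h|^2d\mu$ on $H^2$.

If $\delta>0$, then $d\mu\le b_a^{-1/2}dt$. The substitution $t\mapsto b_a(t)$ induces a unitary map of $H^2$ that preserves $|h|^2dt$. Hilbert's inequality, in the form $\int_0^1|h|^2t^{-1/2}dt\le\pi\|h\|^2$, then gives $\int|h|^2d\mu\le\pi\|h\|^2$. If $\delta<0$, use $-b_{a'}$ in place of $b_a$.

By Zolotarev's theorem, in the form of Beckermann and Townsend (2017, Section 3), there are $s_1,\dots,s_j>0$ with
$$\max_{T\le s\le T'}\ \prod_{k=1}^j\Big(\frac{s-s_k}{s+s_k}\Big)^2\le4\exp\Big(-\frac{\pi^2j}{\log(4T'/T)}\Big).$$
Setting $s=(1+z)/(1-z)$ yields a Blaschke product $B$ of degree $j$ whose square obeys this bound on $[a,a']$. The subspace $BH^2$ has codimension $j$, so the min–max principle proves the claim.

(2) Write $f_1=(1-v)f_0$. The function $v=1-(p_\infty/p_S)^\delta$ is nonincreasing in $|\lambda|$, and
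$$0\le v\le\delta\log\big(1+4/(S\lambda)^2\big),\qquad\int v^2dm\le C\delta^2/S .$$
Let $\Sigma(f)$ be the $n\times n$ Toeplitz matrix of $f$, and let $\mu_1,\dots,\mu_n\ge0$ be the eigenvalues of $\Sigma(f_0)^{-1}\Sigma(vf_0)$. Since $v$ and $f_0$ are oppositely monotone, Chebyshev's association inequality gives, for every nonzero polynomial $h$,
$$\frac{\int|h|^2vf_0\,dm}{\int|h|^2f_0\,dm}\le\frac{\int|h|^2v\,dm}{\int|h|^2\,dm}.$$
By the min–max principle,
$$\sum_k\mu_k^2\le\|\Sigma(v)\|_{HS}^2\le n\int v^2dm\le C\delta^2n/S .$$
If this bound exceeds $1/4$, the claim is trivial. Otherwise the Kullback–Leibler divergence is
$$\frac12\sum_k\big(-\mu_k-\log(1-\mu_k)\big)\le\frac12\sum_k\mu_k^2,$$
and Pinsker's inequality completes the proof. ∎
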